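\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\noindent{\bf Proof:}~}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{Endless reversals of opinion under the reinforcement of random actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the reinforcement model of Leshem and Scaglione, an agent becomes more inclined to a random binary action whenever a neighbor is seen to take the same action. They asserted that every belief converges almost surely to $0$ or $1$. We determine exactly how far this holds on finite, strongly connected directed networks, with interactions drawn independently over time and initial beliefs in $(0,1)$. It fails if and only if the agents can be placed on a circle so that each observes only agents less than half a turn behind it, the nearest of them at a common distance $\delta>0$. When the beliefs do not converge, every agent changes its opinion $2\delta\log^*t+O(1)$ times by time $t$, for one such $\delta$. The assertion is true on undirected networks. On a directed ring of $N$ agents, with synchronous or uniform pairwise interactions and initial beliefs bounded away from $0$ and $1$, convergence has probability only $e^{-\Theta(N)}$. Deciding whether convergence is almost sure on a given network is coNP-complete.
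\end{abstract}

People who grow more confident whenever they see their own choice repeated might be expected to settle on a choice. In this work we show that whether they do depends on who observes whom. On some networks the two opinions chase each other forever, and every agent becomes almost certain of each opinion in turn. We identify these networks among all strongly connected ones, and we find the possible speeds of the chase.

The observation of discrete actions has been linked to herding since the work of Bikhchandani, Hirshleifer and Welch \cite{bhw}. Leshem and Scaglione \cite{ls} studied this link in networks where a belief is the probability of taking an action. Their first theorem concerns agents who average the actions they observe, and states that the network herds almost surely. Abrahamsson, Danev and Larsson \cite{adl} found gaps in its proof, gave a new one, and extended the result to reducible networks. Averaging rules with time-varying step sizes are classified by Aletti, Crimaldi and Ghiglietti \cite{acg}. In these models the expected update is linear in the beliefs.

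The second theorem of \cite{ls} concerns a nonlinear rule, under which an agent updates only when its action matches that of a neighbor. It states that each belief converges almost surely to $0$ or $1$. The proof treats the beliefs as supermartingales, which they are not (see \eqref{drift} below). The standing assumption on the network in \cite{ls} is an irreducible weight matrix, which need not be symmetric, while the simulations of this rule use an undirected graph. We know of no later proof or counterexample under either reading.

The rule is a case of Bush--Mosteller learning \cite{bm} in which a mismatch earns no reward. For two-player games with strictly positive rewards, B\"orgers and Sarin \cite{bs} showed that such learning converges to a pure action profile. Posch \cite{posch} found cycling in an urn scheme for $2\times2$ games, where the steps decrease with time. Cycles that linger longer and longer near the corners of the state space are familiar from May and Leonard \cite{ml}, where the waiting times grow geometrically. In our setting an agent leaves a corner only through a rare random action, and the waiting times grow as a tower of exponentials.

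Our main result, Theorem \ref{main}, is a necessary and sufficient condition on a strongly connected network for almost sure convergence, together with the rate of reversals when convergence fails. It supplies a proof of the assertion of \cite{ls} for undirected networks and refutes it for the directed triangle. Theorem \ref{ring} shows that no positive constant can replace the asserted probability one over all directed networks. Theorem \ref{hard} shows that no polynomial-time test can replace our condition, unless $\mathrm P=\mathrm{NP}$.

\section{Reinforcement on a directed network}\label{sec:model}

Throughout, $G$ is a strongly connected directed graph without loops on $N\ge2$ agents. An arc $(u,v)$ means that $u$ observes $v$. At each time $t=0,1,\ldots$ a random set of arcs is \emph{active}, with at most one active arc leaving each agent. These sets, which form the \emph{schedule}, are independent and identically distributed, and each arc is active with probability at least $w>0$. This covers both one random pair per step and simultaneous observation by all agents.

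Agent $u$ has a belief $x_u(t)$. It plays $a_u(t)=1$ if $U_u(t)\le x_u(t)$ and $a_u(t)=0$ otherwise. The variables $U_u(t)$ are uniform on $[0,1]$ and are independent of each other and of the schedule. Fix $\alpha\in(0,1)$. If an arc $(u,v)$ is active and $a_u(t)=a_v(t)$, then $u$ is \emph{reinforced} in that action:
\begin{equation}\label{update}
x_u(t+1)=x_u(t)+\alpha\,(a_u(t)-x_u(t)).
\end{equation}
Otherwise $x_u$ does not change. Given the beliefs and the active arc $(u,v)$, the expected increment is
\begin{equation}\label{drift}
\alpha\,x_u(1-x_u)(2x_v-1),
\end{equation}
which can have either sign. The corresponding formula in \cite{ls} omits the case in which both agents play $1$.

We write $q=1-\alpha$ and $b=-\log q$. We assume that $\bx(0)\in[\epsilon,1-\epsilon]^N$ for some $\epsilon>0$. After at most $j$ reinforcements of $u$,
\begin{equation}\label{floor}
\epsilon q^j\le x_u\le1-\epsilon q^j.
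\end{equation}
The \emph{opinion} $s_u(t)$ is the action in which $u$ was last reinforced. Initially it is a point of $\{0,1\}$ nearest to $x_u(0)$. A \emph{reversal} is a change of opinion, and $\nu_u(t)$ is the number of reversals of $u$ before time $t$.

\begin{Lemma}\label{finite}
Almost surely, if there are finitely many reversals then every belief converges to $0$ or $1$.
\end{Lemma}
\pf After the last reversal, each reinforcement of $u$ multiplies $|x_u-s_u|$ by $q$. If $u$ is reinforced only finitely often, then $x_u$ is eventually a constant in $(0,1)$. But at each step $u$ is reinforced with conditional probability at least $w\min(x_u,1-x_u)$. By the conditional Borel--Cantelli lemma this case has probability zero. \qed

Whether there can be infinitely many reversals depends on the following property of the graph.

\begin{Definition}
Given positions $\theta_u\in\mathbb R/\mathbb Z$, the \emph{lag} of an arc $(u,v)$ is the number $\ell_{uv}\in[0,1)$ congruent to $\theta_u-\theta_v$. The positions form a \emph{carousel with step $\delta>0$} if every arc has lag in $[\delta,1/2)$ and every agent has an outgoing arc of lag exactly $\delta$.
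\end{Definition}

Let $\log^*t$ be the number of times the logarithm must be applied to $t$ to obtain a value at most $1$.

\begin{Theorem}\label{main}
For every network, schedule, step size and initial belief vector as above, the following hold.
\begin{enumerate}
\item[(i)] Almost surely, either every belief converges to $0$ or $1$, or the beliefs \emph{oscillate}, meaning that $\liminf x_u(t)=0$ and $\limsup x_u(t)=1$ for every $u$.
\item[(ii)] Almost surely, if the beliefs oscillate, then $G$ has a carousel whose step $\delta$ satisfies
\begin{equation}\label{rate}
\nu_u(t)=2\delta\log^*t+O(1)\qquad\text{for every }u.
\end{equation}
Here $\delta$ and the bound on the error may depend on the trajectory.
\item[(iii)] If $G$ has a carousel with step $\delta$, then with positive probability the beliefs oscillate and \eqref{rate} holds with this $\delta$.
\end{enumerate}
In particular, the beliefs converge almost surely if and only if $G$ has no carousel.
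\end{Theorem}

Parts (i) and (ii) are proved in Section \ref{sec:nec}, and part (iii) in Section \ref{sec:suf}. The criterion does not involve $\alpha$, the interaction frequencies or the initial beliefs.

\begin{Corollary}\label{undirected}
If some two agents of $G$ observe each other, then every belief converges almost surely to $0$ or $1$. In particular, this holds on every connected undirected network.
\end{Corollary}
\pf The lags of two opposite arcs sum to an integer, so they cannot both lie in $(0,1/2)$. \qed

The mechanism behind the theorem is as follows. An agent who is confirmed by a neighbor until time $t$ plays the other action with probability $e^{-\Theta(t)}$. Once all its neighbors have changed sides, it receives almost no reinforcement and its belief stalls. It follows them only after trying the other action, at time $e^{\Theta(t)}$. Each agent therefore follows the last of its neighbors after a delay of one unit of $\log^*t$. A carousel is a periodic timetable with this common delay, in which no neighbor changes back before the agent has followed.

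We will use an elementary fact about $\log^*$. Fix $A\ge1$. If $z_0$ is large enough in terms of $A$, then
\begin{equation}\label{tower}
e^{z_i/A}\le z_{i+1}\le e^{Az_i}\ \text{ for } 0\le i<j\quad\Longrightarrow\quad\log^*z_j=j+\log^*z_0+O(1).
\end{equation}
Indeed, $z_{i+1}/(2A)\ge\exp(z_i/(2A))$ and $2Az_{i+1}\le\exp(2Az_i)$.

\section{Oscillation requires a carousel}\label{sec:nec}

\subsection{The time between reversals}

The \emph{state} consists of the beliefs and the opinions, and it is a Markov chain. An agent \emph{deviates} when it plays against its opinion. This has probability $y_u=|x_u-s_u|$, and always $0<y_u\le\bar y:=\max(1/2,q)$. The \emph{depth} of $u$ is $-\log y_u$. A reinforcement that is not a reversal adds $b$ to the depth. Put
\[
\rho=w(1-\bar y)^2,\qquad\kappa=b\rho/2.
\]
An agent is \emph{supported} if it observes someone with the same opinion, and \emph{isolated} otherwise. A state is \emph{$h$-firm} if every agent has depth at least $h$, except possibly one agent who agrees with everyone it observes.

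A \emph{phase} runs from a given state up to and including the first step with a reversal. Let $\Delta$ be its number of steps, and let $m$ be the least initial depth of an isolated agent. Call the phase \emph{$R$-typical} if either no agent is isolated and $\Delta=\infty$, or all of the following hold:
\begin{enumerate}
\item[(a)] The phase ends with the reversal of exactly one agent. That agent is isolated and has initial depth at most $m+3R$.
\item[(b)] $e^{m-R}\le\Delta\le e^{m+2R}$.
\item[(c)] Each supported agent gains at least $\kappa\Delta$ in depth. Each isolated agent that does not reverse gains at most $R$.
\item[(d)] The final depth of each supported agent differs by at least $R^2$ from the initial depth of each isolated agent.
\end{enumerate}
Here ``supported'' and ``isolated'' refer to the opinions held during the phase. Property (d) will prevent near ties between reversals in opposite directions.

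\begin{Lemma}\label{phase}
There is a constant $C_1=C_1(N,\alpha,w)$ such that, for all $R\ge1$, a phase starting from a $2R$-firm state is $R$-typical with probability at least $1-C_1/R$.
\end{Lemma}
The proof is in the Appendix.

Call a trajectory \emph{regular} if, from some time on, it splits into infinitely many consecutive phases that can be numbered $k_1,k_1+1,\ldots$ as follows. Phase $k$ starts from a $2k^2$-firm state and is $k^2$-typical, and the values $m_k$ of $m$ in these phases satisfy
\begin{equation}\label{growth}
m_{k+1}\ge m_k,\qquad m_{k+N}\ge e^{m_k/3}.
\end{equation}

\begin{Lemma}\label{regular}
Almost surely, the trajectory has finitely many reversals or is regular.
\end{Lemma}
\pf This event is invariant under time shifts. By the Markov property and L\'evy's zero--one law, it suffices to bound its probability away from zero, uniformly over all starting states. Choose $k_1$ large, with $\sum_{k\ge k_1}C_1/k^2\le1/2$, and put $H=2(k_1+N)^2$.

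We first reach an $H$-firm state. If $u$ has depth less than $H$, choose an arc $(u,v)$. Require that for $\lceil H/b\rceil$ steps this arc is active, $u$ plays $s_v$, and no other agent deviates. Each step has conditional probability at least $w(1-\bar y)^{N-1}\min(e^{-H},1-\bar y)$. Afterwards $u$ has depth at least $H$, and no other depth has decreased. At most $N$ repetitions give an $H$-firm state, with probability bounded away from zero.

Number the phases from this state $k_1,k_1+1,\ldots$. We claim that, as long as each phase $j<k$ is finite and $j^2$-typical, phase $k$ starts from a $2k^2$-firm state and \eqref{growth} holds among the earlier phases. We argue by induction.

In a finite typical phase $j$ with a $2j^2$-firm start, we have $m_j\ge2j^2$. By (b) and (c), supported agents gain at least $\kappa e^{m_j/2}\ge m_j$. The reversing agent then agrees with everyone it observes. The next state is therefore $m_j$-firm, and $m_{j+1}\ge m_j$.

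Among $N+1$ such phases $j,\ldots,j+N$, some agent reverses twice. Between two successive reversals it is supported for a phase, so it reaches depth at least $\kappa e^{m_j/2}$. By (a) and monotonicity,
\[
m_{j+N}\ge\kappa e^{m_j/2}-3(j+N)^2\ge e^{m_j/3}.
\]
For $k>k_1$, phase $k$ starts from an $m_{k-1}$-firm state. If $k\le k_1+N$ then $m_{k-1}\ge H\ge2k^2$. Otherwise $m_{k-1}\ge\exp(2(k-1-N)^2/3)\ge2k^2$. This proves the claim.

By Lemma \ref{phase}, the probability that there is a first atypical phase is at most $1/2$. If there is none, the reversals stop or the trajectory is regular. \qed

\subsection{The order of reversals}

The remaining argument is deterministic. Its first step reduces the reversals to a process similar to the edge reversal dynamics of Barbosa and Gafni \cite{bg}. Its fifth step uses the standard max-plus construction of an eigenvector from a periodic orbit \cite{bcoq}.

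\begin{Lemma}\label{order}
On a regular trajectory the beliefs oscillate, and $G$ has a carousel whose step satisfies \eqref{rate}. Moreover, if an agent reverses at times $t<t'$ and $t$ is large enough, then $t'\ge\exp(\sqrt t)$.
\end{Lemma}
\pf Let phase $k$ end at time $t_k$ with the reversal of agent $u_k$. We call this reversal $k$, and we call the new opinion its \emph{color}. All indices below are sufficiently large, and implicit constants may depend on the trajectory.

\smallskip\noindent\emph{Step 1: neighbors take turns.}
On a directed cycle, count the arcs whose ends disagree. Only isolated agents reverse, so the count never increases. It drops by two when the reversing agent disagreed with its observer on the cycle. Every arc lies on a cycle. Hence, eventually, each reversing agent agrees with all its observers just before it reverses.

For an arc $(u,v)$, it follows that $v$ reverses only when the two agree, and $u$ only when they disagree. Their reversals alternate, with $u$ copying $v$. By connectivity, in any late time interval the reversal counts of two agents differ by at most $N-1$. Thus every agent appears among any $N^2$ consecutive reversals. The depth of $u_k$ before reversal $k$ is at least $m_k\to\infty$, so the beliefs oscillate.

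\smallskip\noindent\emph{Step 2: each reversal has a parent.}
Let $p(k)$ be the last reversal before $k$ by an agent whom $u_k$ observes. Then $k-N^2\le p(k)<k$, and $p(k)$ has the same color as $k$. By Step 1, $u_k$ is supported in phase $p(k)$ and isolated in phases $p(k)+1,\ldots,k$.

Let $D_k$ be the depth of $u_k$ at the start of phase $k$, and let $\Delta_k$ be the length of that phase. By (a), (b) and the monotonicity of $m_k$,
\begin{equation}\label{scales}
m_k\le D_k\le m_k+3k^2\le3m_k,\qquad\log t_k=m_k+O(k^2).
\end{equation}
By (c) and \eqref{floor}, $\kappa\Delta_{p(k)}\le D_k\le b\,t_{p(k)}+O(k^2)$. Therefore
\begin{equation}\label{parent}
\log m_k=m_{p(k)}+O(k^2).
\end{equation}

\smallskip\noindent\emph{Step 3: opposite colors are separated.}
Suppose reversals $k$ and $k+1$ have different colors. Their parents are then distinct, and both precede $k$. Let $j$ be the later parent. In phase $j$, one of $u_k,u_{k+1}$ is supported and the other is isolated. By (d), the final depth of the former and the initial depth of the latter differ by at least $j^4$. By (c), each of these depths changes by only $O(k^2)$ before the phase in which its owner reverses. So $|D_{k+1}-D_k|\ge j^4-O(k^2)$. Using \eqref{scales} and monotonicity, we obtain
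\begin{equation}\label{gap}
m_{k+1}-m_k\ge k^4/2.
\end{equation}

\smallskip\noindent\emph{Step 4: the delay becomes constant.}
Divide the reversals into \emph{blocks}, which are maximal runs of one color. An agent appears at most once in a block. Number the blocks consecutively, and let $\beta(k)$ be the block of $k$.

We claim that $\beta(p(k+1))\ge\beta(p(k))$. Otherwise $p(k+1)<p(k)$, with a change of color between them, and \eqref{gap} gives $m_{p(k)}-m_{p(k+1)}\ge(k-N^2)^4/2$. Then \eqref{parent} gives $m_k>m_{k+1}$, a contradiction.

The nonnegative integer $\beta(k)-\beta(p(k))$ thus increases by at most one when $k$ increases by one. It is even, because a reversal has the color of its parent. Hence it never increases, and it is eventually a constant $g$. The first reversal of a block has its parent in an earlier block, so $g>0$.

The agents who reverse in block $\beta+g$ are therefore exactly those who are isolated at the end of block $\beta$ but were not isolated at the end of block $\beta-1$. So the opinion vector at the end of a block is a fixed function of the previous $g+1$ such vectors. There are finitely many opinion vectors, so their sequence is eventually periodic. Let the period be $P$ blocks. By Step 1, all agents make the same number $Q\ge1$ of reversals per period. Put $\lambda=2P/Q$.

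\smallskip\noindent\emph{Step 5: the carousel.}
Number the reversals of each agent by consecutive integers $r$, so that number $r$ has color $r\bmod2$. Let $\tau_u(r)$ be the block containing reversal number $r$ of $u$. By Step 1, each arc $(u,v)$ has an integer $j_{uv}$ such that reversal $r$ of $u$ falls between reversals $r-2j_{uv}$ and $r-2j_{uv}+1$ of $v$, for all large $r$. The latter reversal has the opposite color. With Step 4 this gives
\[
\tau_u(r)=g+\max_v\tau_v(r-2j_{uv}),\qquad\tau_u(r)\le\tau_v(r-2j_{uv}+1)-1,
\]
where $v$ ranges over the agents observed by $u$. The sequence $\tau_u(r)/\lambda-r/2$ is eventually periodic. Let $\theta_u$ be its upper limit, and put $\delta=g/\lambda$. Taking upper limits gives
\[
\theta_u=\delta+\max_v(\theta_v-j_{uv}),\qquad\theta_u\le\theta_v-j_{uv}+\tfrac12-\tfrac1\lambda.
\]
Thus each $\theta_u-\theta_v+j_{uv}$ lies in $[\delta,1/2)$, and for each $u$ one of them equals $\delta$. Modulo $1$, these positions form a carousel.

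\smallskip\noindent\emph{Step 6: the rate.}
By \eqref{growth}, $m_k$ grows faster than any power of $k$. Hence \eqref{scales} and \eqref{parent} give $\log t_k\sim m_k$ and $\log m_k\sim m_{p(k)}$. Following parents from $k$ back to a fixed range of large indices takes $\beta(k)/g+O(1)$ steps. By \eqref{tower}, $\log^*t_k=\beta(k)/g+O(1)$. Also $\nu_u(t_k)=2\beta(k)/\lambda+O(1)$. This proves \eqref{rate} at the times $t_k$, and by monotonicity at all times.

Finally, if the same agent makes reversals $k<k'$, then $p(k')>k$. So $\log t_{k'}\sim m_{k'}\ge t_k^{1-o(1)}$, which gives the last assertion. \qed

Lemmas \ref{finite}, \ref{regular} and \ref{order} prove parts (i) and (ii) of Theorem \ref{main}.

\section{A carousel sustains oscillation}\label{sec:suf}

\subsection{Passing an action to an observer}

In this subsection the schedule is fixed, and only the variables $U_u(t)$ are random. For later use we allow arcs to be active at any locally finite set of times in $[0,\infty)$.

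An agent \emph{interacts} when it is an endpoint of an active arc. It \emph{plays $a$ on} an interval if it plays $a$ at all its interactions in that interval. It is \emph{$S$-steady} if, for every $t\ge S$, it interacts at no more than $3t$ times before $t$, and each arc leaving it is active at least $wt/2$ times before $t$. Put
\[
\eta=\frac w{12},\qquad C=8b,\qquad c=\frac{bw}4,\qquad\Lambda=\max\Big(\frac1\eta,\frac{2C}c\Big),
\]
and let $F(t)=e^{Ct}$ and $f(t)=e^{ct}$.

\begin{Lemma}\label{relay}
Let $S$ be large enough in terms of $\alpha,w,\epsilon$, and let $T\ge F(S)/\eta$. Let $(u,v)$ be an arc with $u$ being $S$-steady, and let $a\in\{0,1\}$. There is an event of probability at least $1-1/S$, determined by the variables $U_u(t)$ with $\eta F(S)\le t<f(T)$, on which the following implication holds.

If every agent observed by $u$ plays $a$ on $[S,F(S))$, and $v$ plays $a$ on $[S,T)$, then $u$ plays $a$ on $[F(S),f(T))$ and is reinforced in $a$ during $[F(S),F(S)/\eta)$.
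\end{Lemma}
The proof is in the Appendix. The event involves the randomness of one agent in one time interval, so we can apply the lemma many times independently.

\subsection{From a carousel to a trajectory}

\noindent{\bf Proof of Theorem \ref{main}(iii):}
Lift the positions $\theta_u$ to real numbers, and let $Z$ be the set of all numbers $\theta_u+r/2$ with $u$ an agent and $r\in\mathbb Z$. Every agent has an arc of lag $\delta$, so $Z-\delta\subseteq Z$. Since $Z$ is finite modulo $1/2$, equality holds. List $Z$ in increasing order as $(z_i)_{i\in\mathbb Z}$. There are integers $1\le g<M$ such that
\[
z_{i+g}=z_i+\delta,\qquad z_{i+M}=z_i+\tfrac12,\qquad\text{and hence}\quad g/M=2\delta.
\]
Call $i$ a \emph{turn of $u$ to $a$} if $z_i=\theta_u+r/2$ with $r\equiv a\pmod2$. The turns of $u$ are $M$ apart and alternate between the two actions. If $i$ is a turn of $u$ to $a$, then each observed agent $v$ has a turn $i_v$ to $a$ with
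\begin{equation}\label{turns}
i-M<i_v\le i-g,
\end{equation}
and $i_v=i-g$ for at least one $v$.

Take $K$ large. Define $S_i=T_i=K^{i+1}$ for $0\le i<g$, and then $S_{i+g}=F(S_i)$ and $T_{i+g}=f(T_i)$. These times satisfy
\begin{equation}\label{times}
T_i\le S_i,\quad T_{i+1}\ge\Lambda S_i\quad(i\ge0),\qquad T_i\le\eta S_i\quad(i\ge g).
\end{equation}
The first inequality follows from $c<C$. The second holds for $i<g$ when $K$ is large. It propagates because $T_{i+g+1}\ge e^{2CS_i}=S_{i+g}^2$. The third follows from $T_i\le S_i^{c/C}$ for $i\ge g$.

By the strong law of large numbers, for large $K$ all agents are $S_0$-steady with positive probability. Fix such a schedule. We arrange that
\begin{equation}\label{windows}
u\text{ plays }a\text{ on }[S_i,T_{i+M})\text{ whenever }i\ge0\text{ is a turn of }u\text{ to }a.
\end{equation}
For a turn $i<M$, require throughout this interval that $U_u(t)\le\epsilon q^t$ if $a=1$, and that $U_u(t)>1-\epsilon q^t$ if $a=0$. This has positive probability, and by \eqref{floor} it forces the desired actions.

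For a turn $i\ge M$, require the event of Lemma \ref{relay} with $S=S_{i-g}$, $T=T_{i-g+M}$ and an agent $v$ with $i_v=i-g$. Here $F(S)=S_i$, $f(T)=T_{i+M}$ and $T\ge T_{i+1}\ge S_i/\eta$. By \eqref{turns} and \eqref{times}, each interval $[S_{i_v},T_{i_v+M})$ contains $[S_{i-g},S_i)$. For the chosen $v$ it equals $[S,T)$. So if all the required events occur, \eqref{windows} follows by induction on $i$.

By the last inequality in \eqref{times}, these events depend on disjoint sets of variables. Each has positive probability, and their failure probabilities are summable because $\sum_i1/S_i<\infty$. They therefore all occur with positive probability.

On this event, at each turn $i\ge M$ of $u$ to $a$, the agent is reinforced in $a$ at some time $\sigma_i\in[S_i,S_i/\eta)$. It keeps the opinion $a$ until $T_{i+M}$. Thus there are infinitely many reversals. By Lemma \ref{regular} the trajectory is almost surely regular, so Lemma \ref{order} applies.

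It remains to count the reversals. For $i\ge2M$, the reversals of $u$ in $(\sigma_{i-M},\sigma_i]$ are odd in number. They all lie in $[T_i,e^{cT_i}]$, because $S_i/\eta\le T_{i+1}\le T_{i+g}$. For large $i$, the last assertion of Lemma \ref{order} rules out three reversals of one agent in this interval. So there is eventually exactly one reversal per turn, and $\nu_u(S_i)=i/M+O(1)$. By \eqref{tower}, $\log^*S_i=i/g+O(1)$. Since $g/M=2\delta$, this proves \eqref{rate}. \qed

\subsection{Large directed rings}

The probability obtained above may be very small. On a large ring, however, oscillation is the typical outcome. The \emph{directed ring} has agents $u\in\mathbb Z/N\mathbb Z$, and $u$ observes only $u-1$.

\begin{Theorem}\label{ring}
Fix $\alpha\in(0,1)$ and $\epsilon\in(0,1/2]$. On the directed ring, let either all arcs or one uniformly random arc be active at each step. There are $\gamma,\Gamma>0$, depending only on $\alpha$ and $\epsilon$, such that for all $N\ge3$ and $\bx(0)\in[\epsilon,1-\epsilon]^N$,
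\[
e^{-\Gamma N}\le\Pr(\text{the beliefs converge})\le3e^{-\gamma N}.
\]
\end{Theorem}
\pf In the pairwise case, activate the arcs at the times of independent Poisson processes of rate one. This gives the same law for the sequence of updates. In both cases we apply Lemma \ref{relay} with $w=1$, so that its constants do not depend on $N$.

Take $S_0$ large, and set $S_{j+1}=F(S_j)$, $T_0=\Lambda S_1$ and $T_{j+1}=f(T_j)$. Then $\sum_j1/S_j\le1/2$ and
\begin{equation}\label{ringtimes}
\Lambda S_{j+1}\le T_j\le\eta S_{j+2}.
\end{equation}
Indeed, this holds for $j=0$, and if it holds for $j$ then $S_{j+2}^2\le T_{j+1}\le S_{j+3}^{c/C}$.

Call $u$ \emph{admissible} if $u$ is $S_0$-steady and $u+j+1$ is $S_j$-steady for all $j\ge0$. In the synchronous case every agent is admissible. In the Poisson case, let $K_e$ be the least $j\ge0$ such that arc $e$ is active between $t/2$ and $3t/2$ times before $t$, for every $t\ge S_j$. An agent is $S_j$-steady if both its arcs have $K_e\le j$. An arc with $K_e\ge1$ thus disqualifies at most $2(K_e+1)\le4K_e$ agents, and an arc with $K_e=0$ disqualifies none.

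The $K_e$ are independent, and Poisson tail bounds give $\Pr(K_e>j)\le e^{-\Omega(S_j)}$. So $\E e^{4K_e}\le e^{1/4}$ for large $S_0$, and
\[
\Pr\Big(\sum_e4K_e\ge N/2\Big)\le e^{-N/4}.
\]
Outside this event at least $N/2$ agents are admissible. Fix such a schedule, and select at least $N/6$ admissible agents, no two of them adjacent.

For a selected agent $u$ and an action $a$, define a \emph{pulse} in stages. Stage $0$ requires, at each interaction of $u$ in $[S_0,T_0)$, that $U_u(t)\le\epsilon q^{3T_0}$ if $a=1$, and that $U_u(t)>1-\epsilon q^{3T_0}$ if $a=0$. This forces $u$ to play $a$ on $[S_0,T_0)$, and it has probability at least $p_0=(\epsilon q^{3T_0})^{3T_0}$. Stage $j+1$ is the event of Lemma \ref{relay} for agent $u+j+1$, with $S=S_j$ and $T=T_j$. If all stages succeed, then $u+j$ plays $a$ on $[S_j,T_j)$ for every $j$, and every agent is reinforced in $a$ infinitely often.

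By \eqref{ringtimes}, stage $j$ uses only the variables of agent $u+j$ in $[\eta S_j,\eta S_{j+2})$. For fixed $a$, two stages of selected pulses that use the same agent have indices differing by at least two. So the selected pulses of action $a$ are independent, and each succeeds with probability at least $p_0/2$. If a pulse of each action succeeds, no belief converges. The probability of convergence is therefore at most
\[
e^{-N/4}+2(1-p_0/2)^{N/6}.
\]

For the lower bound, consider the event that only $0$ is played at every interaction. On this event all beliefs converge to $0$. Given the schedule, its probability is a product with one factor $1-x_u(0)q^j$ for each agent $u$ and each time at which $u$ interacts. Here $j$ counts the earlier activations of the arc leaving $u$. For given $u$ and $j$, the expected number of factors is $1$ in the synchronous case and $2$ in the pairwise case. By Jensen's inequality the probability is at least $\prod_{j\ge0}(1-(1-\epsilon)q^j)^{2N}$, and the product is positive. \qed

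\section{Recognizing the networks that converge}

\subsection{Small networks}

On the directed ring every lag must equal $\delta$. The possible steps are thus $\delta=j/N$ with $1\le j<N/2$. In particular, on the directed triangle there is a positive probability that no belief converges. In that case each agent reverses $\frac23\log^*t+O(1)$ times by time $t$. By Corollary \ref{undirected}, no smaller network can oscillate.

The requirement of a common step cannot be dropped. Take the ring on agents $1,2,3,4$, and let agent $3$ also observe agent $1$. The positions $0,\,0.1,\,0.2,\,0.6$ put all lags in $(0,1/2)$. In a carousel, however, we would have $\ell_{21}=\ell_{14}=\ell_{43}=\delta$. Summing around the two directed cycles would give $\ell_{32}=1-3\delta$ and $\ell_{31}=1-2\delta$. The smaller of these must equal $\delta$, so $\delta=1/4$ and $\ell_{31}=1/2$, which is not allowed. This network therefore converges almost surely. The ring on five agents with the same extra arc has a carousel with step $1/5$, and so it can oscillate.

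\subsection{The general decision problem}

To \emph{push} a set of vertices in a directed graph is to reverse all arcs with exactly one end in the set. Klostermeyer \cite{klos} proved that it is NP-complete to decide whether a given directed graph can be made acyclic by pushing a set of vertices (see also \cite{hw}).

\begin{Theorem}\label{hard}
Given a strongly connected directed graph without loops, it is coNP-complete to decide whether the beliefs in the model of Section \ref{sec:model} converge almost surely.
\end{Theorem}
\pf By Theorem \ref{main}, we must show that the existence of a carousel is NP-complete.

A certificate gives $j_{uv}\in\{0,1\}$ for each arc and marks one arc leaving each agent. We then seek $\theta\in[0,1]^N$ and $\delta>0$ with $\delta\le\theta_u-\theta_v+j_{uv}<1/2$ on all arcs, and with equality on the left for the marked arcs. Linear programming decides this in polynomial time.

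For hardness, let $H$ be a directed graph without loops on $n$ vertices. Add a vertex $o$. For each vertex $v$ of $H$, add directed paths of length two from $v$ to $o$ and from $o$ to $v$, each with a new middle vertex. Finally, attach to every vertex constructed so far a directed cycle of length $8n$ whose other vertices are new. The resulting graph $G$ is strongly connected.

Suppose $G$ has a carousel, with positions in $[0,1)$. Push the vertices of $H$ that lie in $[1/2,1)$. Since all lags are in $(0,1/2)$, the value $\theta_v\bmod\frac12$ strictly decreases along every arc of the pushed graph. That graph is therefore acyclic.

Conversely, suppose pushing $X$ makes $H$ acyclic. Choose distinct ranks $r_v\in\{1,\ldots,n\}$ that decrease along the arcs of the pushed graph, and set
\[
\theta_v=\frac{r_v}{2n}+\frac12\mathbf 1\{v\in X\},\qquad\theta_o=\frac1{4n}.
\]
Every arc of $H$ has lag in $[1/(2n),1/2)$. Modulo $1$, the endpoints of each added path differ by a number in $[1/(4n),1)$. Place its middle vertex so that both lags equal half this number. These lags lie in $[1/(8n),1/2)$. Give every arc of the attached cycles the lag $1/(8n)$. The result is a carousel with step $1/(8n)$. \qed

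\section{Conclusions}

On a strongly connected network, reinforcement of matching actions settles every belief almost surely exactly when the network has no carousel. One pair of agents who observe each other is enough for this, while on a large directed ring convergence is exponentially unlikely. When the reversals continue, their number grows in proportion to $\log^*t$, so a simulation could easily mistake oscillation for permanent polarization. The proofs use a constant step size and the absence of any update after a mismatch, and we make no claim about rules without these features.

\section{Appendix}

\subsection*{Proof of Lemma \ref{phase}}

Implicit constants depend only on $N,\alpha,w$. We work with a modified process in which an agent about to reverse instead keeps its belief and opinion. We call such a step an \emph{attempt}. In this process the opinions are fixed and each $y_u$ is nonincreasing. The phase ends at the first attempt. Up to and including that step the two processes agree, except for the final states of the reversing agents.

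A supported agent is reinforced in its opinion with conditional probability at least $\rho$ at each step. Hence
\begin{equation}\label{supp}
\E y_u(t)\le y_u(0)(1-\alpha\rho)^t,\qquad\sum_{t\ge0}\E y_u(t)\le\frac{y_u(0)}{\alpha\rho}.
\end{equation}
An attempt requires a deviation. A supported agent of depth at least $2R$ therefore makes an attempt, at any time, with total probability $O(e^{-2R})$. An attempt by the exceptional agent also requires a simultaneous deviation by the agent it observes. Its conditional probability at time $t$ is at most $y_u(t)e^{-2R}$, and \eqref{supp} gives the same bound. So, outside an event of probability $O(e^{-2R})$, no supported agent ever makes an attempt. This proves the lemma when no agent is isolated. From now on assume that some agent is isolated, and note that $m\ge2R$.

An isolated agent makes an attempt at time $t$ with conditional probability at least $\rho y_u(t)$. It makes at most one attempt in the phase, so
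\begin{equation}\label{isol}
\E\sum_{t<\Delta}y_u(t)\le1/\rho.
\end{equation}
By \eqref{supp} and \eqref{isol}, the expected total number of deviations in the phase is $O(1)$. An isolated agent gains depth only when an agent it observes deviates. By Markov's inequality, with probability $1-O(1/R)$ no isolated agent gains more than $R$ during the phase.

On that event, an isolated agent of initial depth $m$ has $\sum_{t<\Delta}y_u(t)\ge\Delta e^{-m-R}$. By \eqref{isol}, $\Delta\le e^{m+2R}$ outside a further event of probability $O(e^{-R})$.

At each step, the conditional probability that some isolated agent deviates is at most $Ne^{-m}$. So the probability that one does within the first $e^{m-R}$ steps is at most $Ne^{-R}$. Likewise, the probability that an isolated agent of initial depth greater than $m+3R$ deviates within $e^{m+2R}$ steps is at most $Ne^{-R}$. By \eqref{isol}, the probability that two isolated agents deviate in the same step of the phase is $O(e^{-m})$. This establishes (a), (b) and the second part of (c).

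For a supported agent, the number of reinforcements in $t$ steps dominates a binomial variable with parameters $t$ and $\rho$. It is at least $\rho t/2$ for all $t\ge e^R$, except with probability at most $\sum_{t\ge e^R}e^{-\rho t/8}=O(1/R)$. Since (b) gives $\Delta\ge e^R$, the first part of (c) follows.

For (d), fix a supported agent $u$ and an isolated agent with initial depth $d$. If (a) holds and this pair violates (d), then the last step starts with the depth of $u$ in $I=[d-R^2-b,\,d+R^2]$, and an isolated agent deviates in that step. The depth of $u$ never decreases, and at each step it rises by $b$ with conditional probability at least $\rho$. The expected number of steps it spends in $I$ is thus $O(R^2)$. At each of these steps an isolated agent deviates with conditional probability at most $Ne^{-2R}$. Summing over pairs, the probability that (a) holds and (d) fails is $O(R^2e^{-2R})$. All the excluded events together have probability $O(1/R)$. \qed

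\subsection*{Proof of Lemma \ref{relay}}

By symmetry take $a=1$. Write $S'=F(S)$. For large $S$ we have $\eta S'\ge S$ and $f(T)\ge T$.

Define an auxiliary belief $z$, equal to $\epsilon q^{3S}$ at time $\eta S'$. At each interaction time $t\in[\eta S',f(T))$ of $u$, say that the \emph{trial succeeds} if $U_u(t)\le z$. If the trial succeeds, $(u,v)$ is active and $t<T$, replace $z$ by $z+\alpha(1-z)$. Otherwise leave $z$ unchanged. Let $\mathcal E$ be the event that all trials in $[S',f(T))$ succeed. It depends only on the stated variables.

Suppose that $\mathcal E$ and the hypothesis of the implication hold. By steadiness and \eqref{floor}, $x_u\ge\epsilon q^{3S}$ at time $S$. On $[S,S')$ agent $u$ sees only the action $1$, so $x_u$ does not decrease there. In particular $x_u\ge z$ at time $\eta S'$.

This inequality persists at each interaction. Whenever $z$ is raised, both $u$ and $v$ play $1$, and $x_u$ is raised by the same increasing map. At the other interactions $x_u$ does not decrease. Before $S'$ this was just noted, and from $S'$ on the trial succeeds, so $u$ plays $1$. Thus $u$ plays $1$ on $[S',f(T))$.

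By steadiness, for $t\ge S'$ the number of activations of $(u,v)$ in $[\eta t,t)$ is at least
\begin{equation}\label{count}
wt/2-3\eta t=wt/4.
\end{equation}
Taking $t=S'/\eta\le T$ shows that $u$ is reinforced in $1$ during $[S',S'/\eta)$.

It remains to estimate $\Pr(\mathcal E)$. By \eqref{count}, the arc is active at least $wS'/4$ times in $[\eta S',S')$. Each such trial succeeds if $U_u(t)\le\epsilon q^{3S}=\epsilon(S')^{-3/8}$. For large $S$ the expected number of these successes is at least $2\sqrt{S'}$. By the Chernoff bound, $1-z\le q^{\sqrt{S'}}$ at time $S'$, except with probability at most $e^{-\sqrt{S'}/4}$.

Assume this bound on $1-z$, and consider a trial at time $t\ge S'$ with no failure in $[S',t)$. It fails with conditional probability at most $q^{\sqrt{S'}}$. If $t\ge S'/\eta$, then by \eqref{count} there have been at least $w\min(t,T)/4$ further increases of $z$, and the bound improves by the factor $q^{w\min(t,T)/4}$. There are at most $3t$ trials before any time $t\ge S$. The probability of a first failure in $[S',f(T))$ is therefore at most
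\[
q^{\sqrt{S'}}\Big(\frac{3S'}\eta+\sum_{i\ge0}3(i+1)q^{wi/4}+3f(T)\,q^{wT/4}\Big).
\]
The series is finite, and $f(T)q^{wT/4}=1$ by the choice of $c$. For large $S$ the total failure probability is below $1/S$. \qed

\end{document}
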